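# A short proof of ball convergence for two sixth order algorithms by averaging chord steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** G. Argyros, M. Argyros, I. K. Argyros and S. George found a ball of convergence, error bounds and a uniqueness region for two sixth order algorithms in Banach space. They assumed a simple solution and $\omega$-continuity conditions on the first derivative. We give a short proof of both of their theorems, with the same hypotheses and radii. Every substep of either algorithm is a convex combination of the current point and chord steps, so the standard estimates for a Newton step and a chord step suffice. For the Newton–Jarratt composition, the argument also halves two of the three error bounds and shows that one of the three radii is redundant.

*2010 Mathematics Subject Classification.* 65J15, 65H10, 49M15.

*Key words and phrases.* Ball of convergence, Jarratt's method, chord step, Banach space.

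## 1. Introduction

Throughout, $F:\Omega\to B_2$ is a continuously Fréchet differentiable map, where $B_1,B_2$ are Banach spaces and $\Omega$ is an open convex subset of $B_1$. We study two algorithms for approximating a solution $x^*$ of

$$F(x)=0. \tag{1.1}$$

With $x_0\in\Omega$ and $T_n=3F'(y_n)-F'(x_n)$, they are

$$\begin{aligned} y_n&=x_n-\tfrac23F'(x_n)^{-1}F(x_n),\\ z_n&=x_n-\tfrac12T_n^{-1}\big(3F'(y_n)+F'(x_n)\big)F'(x_n)^{-1}F(x_n),\\ x_{n+1}&=z_n-2T_n^{-1}F(z_n),\end{aligned}\tag{1.2}$$

and

$$\begin{aligned} y_n&=x_n-F'(x_n)^{-1}F(x_n),\\ z_n&=y_n+\tfrac13F'(x_n)^{-1}F(x_n)-\tfrac23T_n^{-1}F(x_n),\\ x_{n+1}&=z_n-\tfrac13F'(x_n)^{-1}F(z_n)-\tfrac43T_n^{-1}F(z_n).\end{aligned}\tag{1.3}$$

The first is the Newton–Jarratt composition of Cordero et al. [5], and the second is due to Esmaeili and Ahmadi [6]. Those papers obtain order six in Euclidean space from Taylor expansions. This excludes, for instance, $f(s)=s+s|s|$, which has no second derivative at its zero.

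G. Argyros, M. Argyros, I. K. Argyros and S. George [1] proved convergence of both algorithms on explicit balls, with conditions on $F'$ alone. Their main result, Theorem 2.1, treats (1.2), and their Theorem 2.2 treats (1.3). Related local results appear in [2, 9] for Newton–Jarratt schemes and in [3] for general three-step schemes. The order of Jarratt-type methods is obtained from three derivatives in [4]. The order is not our subject here.

The proof in [1], the only one we know of these two theorems, writes each substep as a Newton step plus a correction. In the last two substeps the correction is factored into products containing two inverses, and each factor is bounded separately.

We avoid the corrections altogether. A *chord step* is a map $v\mapsto v-B^{-1}F(v)$ with $B$ a fixed invertible operator. Both algorithms are built by averaging from just two chord steps, those with $B=F'(x_n)$ and $B=T_n/2$. Once these are estimated, the triangle inequality finishes the proof.

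The ingredients are classical. The splitting of the second substep of (1.2) into two terms is the operator form of Jarratt's original scalar formula [7]. The estimates for a Newton step and a chord step are of textbook type [8, Chapter 5], and the former is also used in [1]. We prove both below. Our contribution is to observe that these facts already give all the bounds of [1].

Section 2 contains the proofs, Section 3 two examples, and Section 4 a summary.

## 2. Ball convergence

We begin with the scalar functions of [1], in shorter notation. Let $\omega_0:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, and let $\rho_0$ be the least positive solution of $\omega_0(s)=1$. As in [1], every least positive solution that we name is assumed to exist. Let $\omega,\omega_1:[0,\rho_0)\to[0,\infty)$ be continuous and nondecreasing. On $[0,\rho_0)$ put

$$W(s)=\int_0^1\omega_1(\theta s)\,d\theta,\qquad K(s)=\frac{W(s)}{1-\omega_0(s)},\qquad g_0(s)=\frac{\int_0^1\omega((1-\theta)s)\,d\theta}{1-\omega_0(s)},$$

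$$g_1(s)=g_0(s)+\tfrac13K(s),\qquad p(s)=\tfrac12\big(3\omega_0(g_1(s)s)+\omega_0(s)\big).$$

Let $\rho_1$ be the least positive solution of $p(s)=1$. On $[0,\rho_1)$ put

$$g_2(s)=g_0(s)+\frac{p(s)+\omega_0(s)}{1-p(s)}\,K(s).$$

Let $\rho_2$ be the least positive solution of $\omega_0(g_2(s)s)=1$. On $[0,\rho_2)$ put

$$g_3(s)=\left[g_0(t)+\frac{p(s)+\omega_0(t)}{1-p(s)}\,K(t)\right]g_2(s),\qquad t=g_2(s)s.$$

Writing out $K$, and $p$ in the numerators, gives the formulas of [1]. Finally, let $r_j$ be the least positive solution of $g_j(s)=1$, and set

$$R_1=\min\{r_1,r_2,r_3\}.$$

All these functions are nonnegative and nondecreasing. Hence

$$\omega_0,\ p,\ g_1,\ g_2,\ g_3<1\quad\text{on }[0,R_1). \tag{2.4}$$

Write $U(u,\lambda)$ for the open ball with center $u$ and radius $\lambda$, and $\bar U(u,\lambda)$ for its closure. The conditions (A) for a radius $R$ are as follows.

**(a1)** $x^*\in\Omega$, $F(x^*)=0$, and $F'(x^*)$ has a bounded inverse.

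**(a2)** $\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le\omega_0(\|x-x^*\|)$ for $x\in\Omega$.

**(a3)** For $x,y\in\Omega\cap U(x^*,\rho_0)$,
$$\|F'(x^*)^{-1}(F'(y)-F'(x))\|\le\omega(\|y-x\|),\qquad \|F'(x^*)^{-1}F'(x)\|\le\omega_1(\|x-x^*\|).$$

**(a4)** $\bar U(x^*,R)\subset\Omega$.

**(a5)** $\int_0^1\omega_0(\theta R^*)\,d\theta<1$ for some $R^*\ge R$. Put $\Omega_1=\Omega\cap\bar U(x^*,R^*)$.

In [1], (a5) is printed with $\omega$ but used with $\omega_0$. Our version covers both readings. Indeed, the integral with $\omega$ is defined only if $R^*\le\rho_0$, and then $\omega_0(\theta R^*)<1$ for all $\theta\in[0,1)$.

The following is Theorem 2.1 of [1], with an additional factor $\frac12$ in (2.6) and (2.7).

**Theorem 2.1.** *Assume (A) with $R=R_1$, and let $x_0\in U(x^*,R_1)\setminus\{x^*\}$. Then the iterates of (1.2) are well defined, lie in $U(x^*,R_1)$ and converge to $x^*$. With $e_n=\|x_n-x^*\|$, for all $n\ge0$,*

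$$\|y_n-x^*\|\le g_1(e_n)e_n\le e_n<R_1, \tag{2.5}$$

$$\|z_n-x^*\|\le\tfrac12g_2(e_n)e_n\le\tfrac12e_n, \tag{2.6}$$

$$\|x_{n+1}-x^*\|\le\tfrac12g_3(e_n)e_n\le\tfrac12e_n. \tag{2.7}$$

*Equation (1.1) has no solution in $\Omega_1$ other than $x^*$.*

*Proof.* Replacing $F$ by $v\mapsto F'(x^*)^{-1}F(x^*+v)$ preserves (A) and only translates the iterates. So assume $x^*=0$ and $F'(0)=I$. Then (a3) gives $\omega_1(0)\ge1$, whence $K\ge W\ge1$.

For $v\in\Omega$ we have $F(v)=\int_0^1F'(\theta v)v\,d\theta$, so (a2) gives

$$\|F(v)-v\|\le\|v\|\int_0^1\omega_0(\theta\|v\|)\,d\theta\le\omega_0(\|v\|)\|v\|. \tag{2.8}$$

If $0\ne v\in\Omega_1$, the middle term is less than $\|v\|$ by (a5), so $F(v)\neq0$. This proves uniqueness.

If $\|B-I\|\le b<1$, the Neumann series shows that $B$ is invertible with $\|B^{-1}\|\le1/(1-b)$. By (2.8), for $v\in\Omega$,

$$\|v-B^{-1}F(v)\|=\big\|B^{-1}\big[(B-I)v-(F(v)-v)\big]\big\|\le\frac{b+\omega_0(\|v\|)}{1-b}\,\|v\|. \tag{2.9}$$

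Now suppose that $x=x_n$ has norm $s<R_1$. Put $H=T_n/2$ and

$$N(v)=v-F'(x)^{-1}F(v),\qquad C(v)=v-H^{-1}F(v).$$

We check below that both inverses exist. Since $3F'(y_n)+F'(x)=2H+2F'(x)$, algorithm (1.2) reads

$$y_n=\tfrac13x+\tfrac23N(x),\qquad z_n=\tfrac12N(x)+\tfrac12C(x),\qquad x_{n+1}=C(z_n).$$

By (a2) and (2.4), $\|F'(x)-I\|\le\omega_0(s)<1$. So $F'(x)$ is invertible, and (a3) gives

$$\|N(x)\|=\Big\|F'(x)^{-1}\int_0^1\big(F'(x)-F'(\theta x)\big)x\,d\theta\Big\|\le g_0(s)s. \tag{2.10}$$

Hence $\|y_n\|\le\big(\tfrac13+\tfrac23g_0(s)\big)s\le g_1(s)s\le s$. By (a2), the operator

$$H-I=\tfrac32(F'(y_n)-I)-\tfrac12(F'(x)-I)$$

therefore has norm at most $p(s)<1$. So $H$ is invertible, and (2.9) applies to $C$ with $b=p(s)$. Use it at $x$ and then at $z_n$. With $t=g_2(s)s\le s$ and $K\ge1$, we get

$$\|z_n\|\le\frac12\left(g_0(s)+\frac{p(s)+\omega_0(s)}{1-p(s)}\right)s\le\frac t2,$$

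$$\|x_{n+1}\|\le\frac{p(s)+\omega_0(t)}{1-p(s)}\cdot\frac t2\le\frac12g_3(s)s\le\frac s2.$$

By induction, (2.5)–(2.7) hold for all $n$, and $e_n\le2^{-n}e_0\to0$. $\square$

**Remark 2.1.**

1. The proof in [1] also uses (2.10) and the bound on $H-I$. Beyond these, it inverts $F'(z_n)$, factors two correction terms, bounds $F(x_n)$ and $F(z_n)$ through $\omega_1$, and inverts an averaged derivative to get uniqueness. Here (2.8) and (2.9) replace all of those steps.

2. The radius $r_3$ is redundant. For $s<r_2$ we have $t\le s$, so the bracket in the formula for $g_3$ is defined and is at most $g_2(s)$. Thus $g_3\le g_2^2<1$ on $[0,r_2)$, and
$$R_1=\min\{r_1,r_2\}.$$
With this as the definition of $R_1$, the existence of $\rho_2$ and $r_3$ need not be assumed.

3. The same proof gives a convergence criterion without $\omega_1$. Put $h=\frac13+\frac23g_0$. Assume (a1), (a2), the first inequality in (a3), and (a4) for some $R\le\rho_0$ such that
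$$g_0(s)<1\quad\text{and}\quad 3\omega_0(h(s)s)+2\omega_0(s)\le1\qquad(0\le s<R). \tag{2.11}$$
Then (1.2) converges to $x^*$ from every $x_0\in U(x^*,R)$.

   Indeed, $\|y_n\|\le h(s)s\le s$ in the proof above, so $\|H-I\|\le b:=\frac12\big(3\omega_0(h(s)s)+\omega_0(s)\big)$. By (2.11), $2b+\omega_0(s)\le1$. So $b<1$, and (2.9) gives $\|C(v)\|\le\|v\|$ for $\|v\|\le s$. Hence $\|x_{n+1}\|\le\|z_n\|\le\frac12(1+g_0(s))s$. By induction, $e_{n+1}\le\frac12(1+g_0(e_0))e_n$, and so $e_n\to0$.

   Under the hypotheses of Theorem 2.1, (2.11) holds with $R=R_1$. This is because $g_0\le g_1$, $h\le g_1$, and $g_2<1$ forces $2p+\omega_0<1$.

4. Let $\omega_0(s)=L_0s$ and $\omega(s)=Ls$ with $L_0>0$. For $s<\rho_0$, the inequalities (2.11) become $(2L_0+L)s<2$ and $(L_0^2+L_0L)s^2\le(1-2L_0s)^2$. Subject to (a4), we may therefore take $R$ equal to
$$\widetilde R=\min\left\{\frac2{2L_0+L},\ \frac1{2L_0+\sqrt{L_0^2+L_0L}}\right\}. \tag{2.12}$$
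The first entry is Argyros's radius for Newton's method; see [1, Remark 2.1].

We turn to algorithm (1.3). Put $d(s)=\omega_0(g_0(s)s)+\omega_0(s)$. Wherever $\omega_0(s)$, $p(s)$ and, for $\bar g_3$, also $\omega_0(\tau)$ are less than $1$, define

$$\bar g_2(s)=g_0(s)+\frac{d(s)W(s)}{2(1-p(s))},\qquad \tau=\bar g_2(s)s,$$

$$\bar g_3(s)=\left[g_0(\tau)+\left(\frac{\omega_0(\tau)+\omega_0(s)}{1-\omega_0(\tau)}+\frac{d(s)}{1-p(s)}\right)\frac{W(\tau)}{1-\omega_0(s)}\right]\bar g_2(s).$$

Let $\bar g_1=g_0$, let $\bar r_j$ be the least positive solution of $\bar g_j(s)=1$, and set $R_2=\min\{\bar r_1,\bar r_2,\bar r_3\}$. By monotonicity, $\omega_0$, $p$ and each $\bar g_j$ are less than $1$ on $[0,R_2)$.

We have corrected two misprints of [1] here. In the second line of (1.3), that paper has $F'(x_n)^{-1}F'(x_n)$ for $F'(x_n)^{-1}F(x_n)$. In $\bar g_3$, it has $\bar g_2(s)$ for $\tau$ inside $g_0$ and $W$. The latter does not affect the estimates below, which use only $g_0\ge0$ and $W\ge1$ at those places.

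Keep the normalization and notation of the preceding proof, now with $s<R_2$. Algorithm (1.3) reads

$$y_n=N(x),\qquad z_n=\tfrac23N(x)+\tfrac13C(x),\qquad x_{n+1}=\tfrac13N(z_n)+\tfrac23C(z_n).$$

By (2.10), $\|y_n\|\le g_0(s)s\le s$. Since $g_0\le g_1$, it follows that

$$\|H-I\|\le b:=\tfrac12\big(3\omega_0(g_0(s)s)+\omega_0(s)\big)\le p(s)<1.$$

Note that $b+\omega_0(s)=\frac32d(s)$. For $\|v\|\le s$, estimate (2.9) with $B=F'(x)$ and with $B=H$ thus gives

$$\|N(v)\|\le\frac{\omega_0(s)+\omega_0(\|v\|)}{1-\omega_0(s)}\|v\|,\qquad \|C(v)\|\le\frac{3d(s)}{2(1-p(s))}\|v\|.$$

Together with (2.10) and $W\ge1$, these yield

$$\|z_n\|\le\left(\frac23g_0(s)+\frac{d(s)}{2(1-p(s))}\right)s\le\tau\le s,$$

$$\|x_{n+1}\|\le\left(\frac{\omega_0(s)+\omega_0(\tau)}{3(1-\omega_0(s))}+\frac{d(s)}{1-p(s)}\right)\tau\le\bar g_3(s)s\le s.$$

By induction and monotonicity, $e_n\le\bar g_3(e_0)^ne_0\to0$. The uniqueness argument did not involve the algorithm. This proves Theorem 2.2 of [1], which we now state.

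**Theorem 2.2.** *Assume (A) with $R=R_2$, and let $x_0\in U(x^*,R_2)\setminus\{x^*\}$. Then the iterates of (1.3) are well defined, lie in $U(x^*,R_2)$ and converge to $x^*$. For all $n\ge0$,*

$$\|y_n-x^*\|\le\bar g_1(e_n)e_n,\qquad\|z_n-x^*\|\le\bar g_2(e_n)e_n,\qquad\|x_{n+1}-x^*\|\le\bar g_3(e_n)e_n,$$

*and each right-hand side is at most $e_n=\|x_n-x^*\|$. Equation (1.1) has no solution in $\Omega_1$ other than $x^*$.*

## 3. Numerical examples

We compare $R_1$ with the radius (2.12) on two test problems from [1]. The values of $r_2$ are computed from the formula for $g_2$; the tables in [1] list smaller ones.

**Example 3.1.** Take $F(x)=\sin x$ on $\mathbb R$, with $x^*=0$, $\omega_0(s)=\omega(s)=s$ and $\omega_1=1$. Then $r_1=4/9$, $g_2(0.210)\approx0.994$ and $g_2(0.211)\approx1.003$.

**Example 3.2.** On the open unit ball of $C[0,1]$, with the maximum norm, take

$$F(\varphi)(x)=\varphi(x)-5x\int_0^1\theta\varphi(\theta)^3\,d\theta,\qquad x^*=0.$$

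Here $F'(0)=I$ and $\|F'(\varphi)-F'(\psi)\|\le\frac{15}2\|\varphi+\psi\|\,\|\varphi-\psi\|$. So we may use $\omega_0(s)=\omega(s)=\frac{15}2s$, $\rho_0=\frac2{15}$ and $\omega_1=2$. Then $r_1=4/135$, $g_2(0.015)\approx0.919$ and $g_2(0.016)\approx1.012$.

| Example | $R_1=\min\{r_1,r_2\}$ | $\widetilde R$ |
|---|---|---|
| 3.1 | between $0.210$ and $0.211$ | $1-1/\sqrt2\approx0.293$ |
| 3.2 | between $0.015$ and $0.016$ | $\frac2{15}(1-1/\sqrt2)\approx0.039$ |

Table 1. Radii of convergence for algorithm (1.2).

## 4. Conclusions

Algorithms (1.2) and (1.3) average the same two chord steps with different weights. Under conditions (A), this reduces both theorems of [1] to the estimates (2.8)–(2.10) and the triangle inequality. For (1.2), it also halves the last two error bounds, removes $r_3$, and gives the criterion (2.11), which does not involve $\omega_1$.

## References

[1] Argyros, G., Argyros, M., Argyros, I. K. and George, S., *A comparison between two competing sixth convergence order algorithms under the same set of conditions*, Creat. Math. Inform., **30** (2021), No. 1, 19–28

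[2] Argyros, I. K. and George, S., *Local convergence analysis of a modified Newton-Jarratt's composition under weak conditions*, Comment. Math. Univ. Carolin., **60** (2019), No. 2, 219–229

[3] Argyros, M. I., Argyros, I. K., Regmi, S. and George, S., *Generalized three-step numerical methods for solving equations in Banach spaces*, Mathematics, **10** (2022)

[4] Bate, I., Senapati, K., George, S. et al., *Jarratt-type methods and their convergence analysis without using Taylor expansion*, Appl. Math. Comput., **487** (2025), 129112

[5] Cordero, A., Hueso, J. L., Martínez, E. and Torregrosa, J. R., *A modified Newton-Jarratt's composition*, Numer. Algorithms, **55** (2010), 87–99

[6] Esmaeili, H. and Ahmadi, M., *An efficient three-step method to solve system of nonlinear equations*, Appl. Math. Comput., **266** (2015), 1093–1101

[7] Jarratt, P., *Some fourth order multipoint iterative methods for solving equations*, Math. Comp., **20** (1966), 434–437

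[8] Kelley, C. T., *Iterative Methods for Linear and Nonlinear Equations*, SIAM, Philadelphia, 1995

[9] Sharma, J. R., Kumar, S., Argyros, I. K. and Argyros, C. I., *Extended comparison between two Newton–Jarratt sixth order schemes for nonlinear models under the same set of conditions*, Appl. Math. (Warsaw), **50** (2023), No. 1, 67–79
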